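# Hostages in the Pool: Tight Limits on Fair, Manipulation-Robust, and Transparent Sortition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Citizens' assemblies are chosen by *sortition*: a panel of $k$ people is drawn from $n$ volunteers, subject to quotas on self-reported features. Baharav and Flanigan showed that their *Goldilocks* objective balances fairness against robustness to $c$ liars, provided that every feature vector in the pool is shared by at least $c+k$ people. None of their datasets meets this condition. We determine what is possible without it, for pools that are large relative to $c$, $k$ and $\delta$. Here $\delta$ is the factor by which the truthful pool forces selection probabilities away from $k/n$.

With three features and exact quotas, $c$ liars can force every algorithm to select one of them $\Omega(ck\delta^2)$ times as often as some *honest* volunteer. In particular, one liar can create a gap of order $k$ in a pool that admits a perfectly equal lottery. We prove a matching upper bound and deduce that the worst-case deviation of Goldilocks from $k/n$ is a factor $\Theta(\delta\sqrt{ck})$. With two features, the factor $k$ disappears. With $d$ binary features, it becomes $\min\{k,\Theta(d)^{d/2}\}$. Finally, a transparent lottery needs $\Theta(\delta n\sqrt{c/k})$ tickets in the worst case to retain the general guarantee.

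## 1 Introduction

A citizens' assembly asks randomly chosen residents to deliberate on a question of policy. Its members are selected in two stages. Random invitations produce a *pool* of $n$ volunteers, who report features such as age and region. A *selection algorithm* then draws a panel of $k$ volunteers that meets quotas on these features. Such an algorithm is judged on three ideals. **Fairness** asks that nobody's chance be far below $k/n$. **Manipulation Robustness** asks that lying achieve little. **Transparency** asks that the panel be drawn uniformly from a published list of $m$ tickets.

Baharav and Flanigan [2024] found that the first two ideals conflict, because $c$ liars can force one selection probability to be $\Omega(c)$ times another. Their objective *Goldilocks* splits this gap evenly. When $k$ is constant and every group of identical volunteers remains a constant fraction of the pool, it keeps all probabilities within a factor $O(\sqrt c)$ of $k/n$.

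Their analysis has two limits. First, it requires $c\le n_{\min}-k$, where $n_{\min}$ is the size of the smallest group of identical volunteers. The statistics of their nine datasets imply $n_{\min}\le3$ and $k\ge20$ in every case, so not even one liar is covered. Second, the low probabilities in their lower bound belong to the liars themselves. Under their assumption, the $c$-dependent conflict vanishes if fairness is owed only to honest volunteers.

They close by proposing instance-wise bounds, which might expose barriers other than the two they identify. We take up this proposal through three questions.

***Question 1:*** If the truthful pool admits a nearly equal lottery, how much inequality can $c$ liars force, and can they force it on honest volunteers?

***Question 2:*** What does Goldilocks guarantee in such pools, and can any algorithm guarantee more?

***Question 3:*** How many tickets are needed to make these guarantees transparent?

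### 1.1 Approach and Contributions

We describe the truthful pool by $\delta$, the smallest factor within which all probabilities can be kept around $k/n$. Our asymptotic notation hides no dependence on $k$. This summary assumes that $n$ is at least a constant times $\max\{ck\delta^2,\ k\delta\sqrt{ck}\}$. The upper bounds allow arbitrary quotas and protect everyone who can still be placed on some panel. The lower bounds use exact quotas, as do those of Baharav and Flanigan.

**A new barrier to good solutions (Section 3).** Some honest volunteers may be able to serve only alongside a particular person. By changing one reported feature, that person can make them serve *one at a time* instead of together, and so collect the sum of their probabilities. We call these volunteers *hostages*. A coalition can take $\Omega(ck\delta^2)$ hostages, and no manipulation forces a gap of larger order. We also determine how the answer depends on the features. In the table, $G=\min\{k,\Theta(d)^{d/2}\}$.

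| Features | Worst forced ratio of largest to smallest probability | Worst deviation of Goldilocks from $k/n$ |
|---|---|---|
| Two, with any number of values | $\Theta(c\delta^2)$ | $\Theta(\delta\sqrt c)$ |
| Three, or unrestricted | $\Theta(ck\delta^2)$ | $\Theta(\delta\sqrt{ck})$ |
| $d\ge2$ binary | $\Theta(cG\delta^2)$ | $\Theta(\delta\sqrt{cG})$ |

Thus $(2+o(1))\ln k/\ln\ln k$ binary features are necessary and sufficient for the full factor $k$.

**Fairness and Manipulation Robustness (Section 4).** We bound Goldilocks with no assumption on $n_{\min}$, and show that its worst-case trade-off is optimal up to constants. This holds even against algorithms that protect only honest volunteers. We also show that guaranteeing honest volunteers probability $z$ can let a coalition misappropriate $\Omega(\min\{c,k\}\,ck\delta^2z)$ seats, and that this dependence on $z$ is tight.

**Transparency (Section 5).** Order $\delta n\sqrt{c/k}$ tickets are sufficient, and in the worst case necessary, to keep all probabilities within a factor $O(\delta\sqrt{ck})$ of $k/n$.

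### 1.2 Related Work

The closest work is Baharav and Flanigan [2024], whose model we use. Our lower bound builds on their linked-fate example, which they adapt from Flanigan et al. [2024]. Our upper bound extends their method of moving a little probability onto specially chosen panels. Their upper bounds and ours have different hypotheses, and neither implies the other.

Flanigan et al. [2021a] introduced maximally fair selection, and Flanigan et al. [2021b] analyzed transparent lotteries. Flanigan et al. [2024] bound manipulation under a pool-richness assumption, and de Azevedo and Gölz [2026] adapt that assumption to maximum-entropy selection. Those manipulation bounds carry no accompanying lower bound on selection probabilities.

The growth rate $d^{d/2}$ is known from threshold gates [Håstad 1994] and ill-conditioned $0/1$ matrices [Alon and Vũ 1997]. Our binary construction is a variant of theirs, with an indexing borrowed from coin weighing [Lindström 1965]. We prove it in full because it must fit on a panel of prescribed size. We also use conformal decompositions [Graver 1975] and integer decompositions of flows [Baum and Trotter 1978].

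## 2 Model

**Instances.** Each agent $i\in[n]$ has a *feature vector* $w_i$, which specifies a value in $V_f$ for each feature $f$. A *valid panel* is a set of $k$ agents in which, for all $f$ and $v\in V_f$, the number with value $v$ lies between integer quotas $\ell_{f,v}$ and $u_{f,v}$. Quotas are *exact* if $\ell=u$. These data form an instance $\mathcal I$.

A distribution over valid panels gives each agent a selection probability $\pi_i$. Let $\Pi(\mathcal I)$ be the set of assignments $\pi$ that arise in this way, and let
$$\delta(\mathcal I)=\min_{\pi\in\Pi(\mathcal I)}\max\left\{\frac{\max(\pi)}{k/n},\ \frac{k/n}{\min(\pi)}\right\}.$$
Thus $\delta(\mathcal I)=1$ means that a perfectly equal lottery exists.

**Algorithms.** An algorithm $\mathsf A$ chooses a distribution, with assignment $\pi^{\mathsf A}(\mathcal I)$. Goldilocks (with its standard parameter $\gamma=1$) minimizes the *sum* of the two ratios above. Leximin maximizes $\min(\pi)$ and then breaks ties lexicographically. Our results hold under any tie-breaking.

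### 2.1 Ideals

A coalition $C$ of at most $c$ agents may report arbitrary vectors, producing a *manipulated instance* $\tilde{\mathcal I}$. Agents outside $C$ are *honest*. Write $\pi=\pi^{\mathsf A}(\mathcal I)$ and $\tilde\pi=\pi^{\mathsf A}(\tilde{\mathcal I})$. Maximizing over coalitions and reports, define
$$\mathsf{manip}_{\rm int}=\max\ \max_{i\in C}(\tilde\pi_i-\pi_i),\qquad \mathsf{manip}_{\rm comp}=\max\ \max_{f,v}\sum_{i:\,w_i(f)=v}(\tilde\pi_i-\pi_i).$$
The second quantity counts seats gained by the *true* holders of a feature value.

An *$m$-uniform lottery* is the uniform distribution on a list of $m$ valid panels, called tickets. Repetitions are allowed.

### 2.2 Handling Structural Exclusion

An agent is *eligible* if some valid panel contains them. No algorithm can help an ineligible agent. We therefore let Goldilocks and Leximin first delete such agents, and use the remaining pool size in place of $n$.

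Let $\textsf{manip-fairness}$ be the least $\tilde\pi_i$ over all coalitions, reports, and agents $i$ eligible in $\tilde{\mathcal I}$. Define $\textsf{honest-fairness}$ in the same way, but only over $i\notin C$. Our upper bounds guarantee the first notion, while our lower bounds assume only the second. In our lower-bound constructions everyone is eligible, both before and after the manipulation.

## 3 Existence of Good Solutions

### 3.1 Intuition: A Third Problem

Baharav and Flanigan identify two obstacles to equal probabilities: small groups that the quotas require, and linked groups of unequal size. A coalition creates the latter by filling the larger group with its own members, so the gap is at most about $c$. The next obstacle has no such limit.

**Problem 3: Hostages.** Take three numerical features $(x,y,z)$, with quotas that force $x+y-z$ to sum to zero over the panel. Most agents have $x+y=z$. There are also $g$ hostages with vector $(1,0,0)$ and one *anchor* with vector $(0,0,g)$. The anchor and all the hostages must serve together, so their probabilities are equal.

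Now let the anchor report $(0,0,1)$. Every hostage still needs the anchor, but only one hostage fits on each panel. The anchor's probability becomes the sum of $g$ honest probabilities.

### 3.2 Formal Bounds

**Theorem 1 (Lower Bound).** *Fix integers $k\ge16$, $c,\delta\ge1$ and $n_0\ge5ck\delta^2$. There is an instance $\mathcal I$ with $n_0\le n<n_0+k$ and $\delta(\mathcal I)=\delta$, with exact quotas on three features of at most $\log_2k$ values each, for which the following holds. Some coalition of $c$ agents, lying about only one feature, produces an instance $\tilde{\mathcal I}$ in which everyone is eligible and*
$$\tilde\pi_{i^*}=\sum_{i\in H}\tilde\pi_i\qquad\text{for all }\tilde\pi\in\Pi(\tilde{\mathcal I}).$$
*Here $i^*$ belongs to the coalition, and $H$ is a set of more than $ck\delta^2/16$ honest agents.*

We isolate the structure behind Problem 3 so that we can reuse it. We add multisets of vectors with $+$ and write $P(w)$ for the multiplicity of $w$ in $P$. We write $P\equiv P'$ if every feature value occurs equally often in $P$ and $P'$.

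**Definition 1.** Let $g\le k/2$ and $s$ be positive integers. A *$(g,s)$-lever of size $k$* consists of an additive weight $\phi(w)=\sum_f\phi_f(w(f))$, vectors $\alpha,\eta,\kappa$ of respective weights $-gs,\ s,\ -1$, and multisets $P_0\equiv P_1\equiv P_2$ of $k$ vectors each. Calling vectors of weight zero *neutral*, we require:

1. $P_0$ contains only neutral vectors.
2. The non-neutral part of $P_1$ is $\alpha+g\eta$, and that of $P_2$ is $\eta+s\kappa$.
3. $P_1(w),P_2(w)\le2P_0(w)$ for every neutral $w$.

A lever can be enlarged by adding the same vector of $P_0$ to all three multisets.

**Lemma 1.** *If $s\le g\le k/8$ are powers of two, there is a $(g,s)$-lever of size $k$ on three features with values in $\{0,1,2,4,\dots,gs\}$.*

*Proof.* Let $\phi(x,y,z)=x+y-z$ and $Z_p=(0,0,p)$. Set $\alpha=Z_{gs}$, $\eta=(s,0,0)$ and $\kappa=Z_1$. Comparing the features one at a time gives
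$$Z_{2p}+(p,0,p)+(0,p,p)\equiv2Z_p+(p,p,2p),\tag{1}$$
$$Z_s+\eta\equiv(s,0,s)+(0,0,0).\tag{2}$$
All sums and multiples here are of multisets, and all explicitly written triples are neutral.

Applying (1) a total of $g-1$ times yields $\alpha+X\equiv gZ_s+Y$, with $X,Y$ neutral of sizes $2g-2$ and $g-1$. Likewise $Z_s+X'\equiv s\kappa+Y'$, with $X',Y'$ neutral of sizes $2s-2$ and $s-1$. Combining these with (2) gives neutral multisets $U,U'$ such that
$$\alpha+g\eta+X\equiv U,\qquad \eta+s\kappa+Y'\equiv U'.$$
Let $P_0=U+U'+X+Y'$, which has size $5g+3s-4\le k$. Obtain $P_1$ by replacing $U$ with the left side of its equivalence, and $P_2$ by doing the same for $U'$. Condition 3 holds because $P_0$ contains $X$ and $Y'$. Finally, enlarge to size $k$. ∎

**The pool.** Fix a lever and integers $c,\delta\ge1$ and $M\ge3c\delta^2$. Set exact quotas equal to the counts in $P_0$, discarding values that do not occur. Every valid panel then has total weight zero. Let $\mathcal I$ have the pool
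$$cP_1+MP_0+cg(\delta^2-1)\eta.$$
Its size satisfies $Mk\le n\le\frac32Mk$. It contains $c$ *anchors*, with vector $\alpha$, and a set $H$ of $cg\delta^2\le n/6$ *hostages*, with vector $\eta$.

**The manipulation.** Choose $R\subseteq[n]\setminus H$ with $s\le|R|\le c$, containing at most one non-anchor. Members of $R$ report $\kappa$. All other anchors report one fixed vector of $P_0$. Call the result $\tilde{\mathcal I}$.

**Lemma 2.** *In this construction:*

*(a) $\delta(\mathcal I)=\delta$.*

*(b) Every $\tilde\pi\in\Pi(\tilde{\mathcal I})$ satisfies $\sum_{i\in R}\tilde\pi_i=s\sum_{i\in H}\tilde\pi_i$.*

*(c) For each $q\in(0,\frac12]$, some $\tilde\pi\in\Pi(\tilde{\mathcal I})$ gives $q/|H|$ to each hostage, $qs/|R|$ to each member of $R$, and a probability in $[\frac k{4n},\frac{4k}n]$ to everyone else.*

*Proof.* To *draw* a multiset means to fill its seats uniformly at random from the agents reporting the required vectors.

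(a) Draw $P_1$ with probability $p=c\delta k/n\le\frac13$, and $P_0$ otherwise. Anchors receive $\delta k/n$ and hostages receive $k/(\delta n)$. An agent with neutral vector $w$ receives
$$\frac{pP_1(w)+(1-p)P_0(w)}{cP_1(w)+MP_0(w)}.$$
This lies between $p/c=\delta k/n$ and $(1-p)/M=\frac{n-c\delta k}{Mk}\cdot\frac kn$. The factor $\frac{n-c\delta k}{Mk}$ equals $1$ if $\delta=1$, and lies in $[\frac23,\frac32]$ if $\delta\ge2$. Hence $\delta(\mathcal I)\le\delta$.

Conversely, a panel of weight zero has $g$ hostages per anchor. The average anchor probability is therefore always $\delta^2$ times the average hostage probability, so $\delta(\mathcal I)\ge\delta$.

(b) In $\tilde{\mathcal I}$, a panel $K$ has weight $s|K\cap H|-|K\cap R|$, which must be zero. Take expectations.

(c) Every neutral vector $w$ in the pool has $P_0(w)\ge1$. The number of agents reporting it is at most $(M+3c)P_0(w)\le2MP_0(w)$, and at least
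$$MP_0(w)-1\ge\tfrac23MP_0(w)\ge2P_0(w).$$
So we can draw $P_2$ with probability $q$, and $P_0$ otherwise. This treats $H$ and $R$ as claimed. Vector $w$ receives between $\frac12P_0(w)$ and $\frac32P_0(w)$ expected seats, so its agents' probabilities lie in $[\frac1{4M},\frac9{4M}]\subseteq[\frac k{4n},\frac{4k}n]$. ∎

*Proof of Theorem 1.* Use Lemma 1 with $s=1$ and $g$ the largest power of two at most $k/8$, so that $g>k/16$. At $M=3c\delta^2$ we have $n<n_0$, and each increment of $M$ adds $k$ agents. Thus some $M$ gives $n_0\le n<n_0+k$. Let $R=\{i^*\}$ be one anchor, let the other anchors report $(0,0,0)$, and apply Lemma 2. ∎

For the upper bound, we measure how many panels are needed to re-seat the people whom a liar displaces.

**Definition 2.** An instance $\mathcal I$ is *$\rho$-repairable*, where $\rho\ge1$, if the following holds for every coalition $C$, every resulting $\tilde{\mathcal I}$, and all valid panels $K,K_0$ of $\mathcal I$ with $K_0\cap C=\emptyset$. There exist

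- a valid panel $K'\subseteq(K\cup K_0)\setminus C$, and
- a list of at most $\rho|K\cap C|$ valid panels of $\tilde{\mathcal I}$ that together contain every member of $K\setminus K'$ eligible in $\tilde{\mathcal I}$.

A panel that avoids $C$ is valid in both instances or in neither. **Every instance is $k$-repairable.** If $K$ avoids $C$, take $K'=K$. Otherwise take $K'=K_0$, and list one panel for each eligible member of $K$.

**Theorem 2 (Upper Bound).** *Let $\mathcal I$ be $\rho$-repairable, let $\delta=\delta(\mathcal I)$, and suppose $n\ge2ck\delta$. Fix any manipulation by at most $c$ agents and any $0<z\le(\delta n/k+\rho c\delta^2)^{-1}$. Then some $\tilde\pi\in\Pi(\tilde{\mathcal I})$ gives every eligible agent at least $z$ and satisfies*
$$\sum_{i\in S}\tilde\pi_i\le|S|\,\frac{3\delta k}n+\min\{|S|,k\}\,\rho c\delta^2z\qquad\text{for all }S\subseteq[n].$$
*In particular, $\max(\tilde\pi)\le3\delta k/n+\rho c\delta^2z$.*

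*Proof.* Let the distribution $\mathcal D$ attain $\delta(\mathcal I)$. Under $\mathcal D$, the expected number of coalition members selected is at most $c\delta k/n\le\frac12$. Conditioning on avoiding $C$ therefore gives a distribution $\mathcal D_0$ whose selection probabilities are at most $2\delta k/n$.

Draw $K\sim\mathcal D$ and $K_0\sim\mathcal D_0$, and apply Definition 2. Then $\Pr[i\in K']\le3\delta k/n$ for all $i$. Let $\nu(L)$ be the expected number of times that panel $L$ occurs in the list. The total mass of $\nu$ is $|\nu|\le\rho c\delta k/n$, and every eligible $i$ satisfies
$$\Pr[i\in K']+\sum_{L\ni i}\nu(L)\ge\Pr[i\in K]\ge\frac k{\delta n}.\tag{3}$$
Put $\lambda=z\delta n/k$. The hypothesis on $z$ gives $\lambda|\nu|\le\rho c\delta^2z\le1-\lambda$. Use the distribution
$$\lambda\nu+(1-\lambda|\nu|)\,\mathrm{Law}(K').$$
Both coefficients are at least $\lambda$, so by (3) every eligible agent receives at least $z$. The first summand gives $S$ at most $\lambda|\nu|\min\{|S|,k\}$ expected seats, and the second gives it at most $3\delta k|S|/n$. ∎

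### 3.3 The Role of the Features

Levers give lower bounds, and repairs give upper bounds. The next theorem, proved in Appendix A, bounds both for restricted features.

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that the following hold for all $k,d\ge2$.*

*(a) Every instance with two features is $3$-repairable. Two binary features admit a $(1,1)$-lever of size $k$.*

*(b) Every instance with $d$ binary features is $\min\{k,(d/\varepsilon)^{d/2}\}$-repairable.*

*(c) There is a $(g,1)$-lever of size $k$ on $d$ binary features with $g\ge\frac1{48}\min\{k,(\varepsilon d)^{d/2}\}$.*

The table in Section 1.1 follows by inserting these values of $\rho$ and $g$, and those of Section 3.2, into Lemma 2 and into Theorem 4 and Proposition 1 below.

## 4 Goldilocks: Manipulation Robustness and Fairness

Goldilocks finds the balanced point of the trade-off in Theorem 2 without knowing $c$, $\delta$ or $\rho$.

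**Theorem 4 (Upper Bound).** *Let $\mathcal I$ be $\rho$-repairable (for example, with $\rho=k$). Put $\delta=\delta(\mathcal I)$ and $\beta=\delta\sqrt{\rho c}$, and suppose $n\ge\max\{2ck\delta^2,\beta k\}$. After any manipulation by at most $c$ agents, Goldilocks gives every eligible agent a probability in*
$$\left[\frac1{6\beta}\cdot\frac kn,\ \ 12\beta\cdot\frac kn\right].$$
*Hence $\mathsf{manip}_{\rm int}\le12\beta k/n$ and $\textsf{manip-fairness}\ge k/(6\beta n)$.*

*Proof.* **Most agents remain eligible.** An agent ineligible in $\tilde{\mathcal I}$ appears in $\mathcal I$ only on panels that meet $C$. Under the distribution $\mathcal D$ above, these panels account for at most $k\cdot c\delta k/n$ expected seats. Each agent has probability at least $k/(\delta n)$, so at most $ck\delta^2\le n/2$ agents are ineligible. Write the number of eligible agents as $tn$, with $t\in[\frac12,1]$.

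**A good solution exists.** For an assignment on the eligible agents, put $X=\max(\tilde\pi)/(k/n)$ and $Y=(k/n)/\min(\tilde\pi)$. The value $z=k/(2\beta n)$ is allowed in Theorem 2, because
$$z\left(\frac{\delta n}k+\beta^2\right)=\frac\delta{2\beta}+\frac{\beta k}{2n}\le1.$$
It yields an assignment with $X\le3.5\beta$ and $Y\le2\beta$.

**Goldilocks does nearly as well.** Goldilocks minimizes $tX+Y/t$. Its optimum therefore has $X^*\le X+Y/t^2\le11.5\beta$ and $Y^*\le t^2X+Y\le5.5\beta$. ∎

### 4.1 On the Optimality of These Guarantees

**Theorem 5 (Lower Bound).** *Fix $k,c,\delta,n_0$ as in Theorem 1. Each statement below holds on some three-feature instance with exact quotas, $\delta(\mathcal I)=\delta$ and $n_0\le n<n_0+k$.*

*(a) If $c\ge2$, every algorithm with $\textsf{honest-fairness}\ge z$ has*
$$\mathsf{manip}_{\rm int}\ge\frac{ck\delta^2z}{32}-\frac{2k}n.$$
*If $c=\delta=1$, the same holds for algorithms that equalize all probabilities whenever this is feasible.*

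*(b) For all $c\ge1$, every algorithm with $\textsf{honest-fairness}\ge z$ has*
$$\mathsf{manip}_{\rm comp}\ge\frac{\min\{c,k\}\,ck\delta^2z}{256}.$$

*Proof.* In each case choose $g$ and $M$ as in the proof of Theorem 1.

(a) For $c\ge2$, build the pool with $s=1$ and $c-1$ anchors, so that $|H|\ge ck\delta^2/32$. Let $i^*$ be the non-hostage with the smallest truthful probability, which is at most $2k/n$. The manipulation with $R=\{i^*\}$ involves at most $c$ agents, none of them hostages. Lemma 2(b) gives $\tilde\pi_{i^*}\ge|H|z$. For $c=\delta=1$, use Theorem 1, where $i^*$ has truthful probability $k/n$.

(b) Let $s$ be the largest power of two at most $\min\{c,g\}$, so that $s\ge\min\{c,k\}/16$. Build the pool with $c$ anchors, and let $R$ contain all of them. Consider the agents whose true third feature is $gs\ge2$. In $\mathcal I$, they receive exactly their quota. In $\tilde{\mathcal I}$, the honest ones among them fill that quota alone, so every selected anchor is an extra seat. By Lemma 2(b), the gain is at least $s\cdot cg\delta^2z$. ∎

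Take $\beta=\delta\sqrt{ck}$ and $z=k/(6\beta n)$ in part (a). Once $\beta$ exceeds an absolute constant, matching the fairness guarantee of Goldilocks forces $\mathsf{manip}_{\rm int}=\Omega(\beta k/n)$, even if only honest agents are protected.

The terms involving $z$ are tight throughout the range of Theorem 2. An algorithm that is told $c,\delta,z$ can output any assignment satisfying that theorem's inequalities with $\rho=k$, since they refer only to the reported instance. A panel $K$ contains at most $u_{f,v}+|K\cap C|$ true holders of a value, while a truthful panel contains at least $\ell_{f,v}$. This algorithm therefore achieves $\textsf{manip-fairness}\ge z$ and
$$\mathsf{manip}_{\rm int}\le\frac{3\delta k}n+ck\delta^2z,$$
$$\mathsf{manip}_{\rm comp}\le\frac{3c\delta k}n+\min\{c,k\}\,ck\delta^2z+\max_{f,v}(u_{f,v}-\ell_{f,v}).$$

### 4.2 Comparison with Leximin

On our instances, the response of Goldilocks can be computed exactly.

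**Proposition 1.** *In the setting of Lemma 2, put $\Lambda=s|H|/|R|\ge1$.*

*(a) If $\Lambda\ge16$ and $n\ge2k|H|/\sqrt\Lambda$, then on $\tilde{\mathcal I}$ Goldilocks gives each member of $R$ exactly $\sqrt\Lambda\,k/n$, and each hostage exactly $k/(\sqrt\Lambda\,n)$.*

*(b) On $\tilde{\mathcal I}$, Leximin gives $R$ at least $s\min\{\frac12,\frac{|H|k}{4n}\}$ expected seats.*

*Proof.* (a) By Lemma 2(b), the average probability on $R$ is $\Lambda$ times that on $H$. Hence $\max(\tilde\pi)\ge\Lambda\min(\tilde\pi)$, and by AM–GM the objective is at least $2\sqrt\Lambda$. Lemma 2(c) with $q=|H|k/(\sqrt\Lambda\,n)$ attains this value. Every optimum therefore makes both inequalities tight, which forces the stated probabilities.

(b) Lemma 2(c) with $q=\min\{\frac12,\frac{|H|k}{4n}\}$ gives everyone at least $q/|H|$. Leximin must do so too. Now apply Lemma 2(b). ∎

For two examples, let $k\ge128$ be a power of two, $g=k/8$ and $\delta=1$. Both algorithms treat the truthful pool perfectly equally.

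- **One liar.** Take $c=s=1$ and any multiple $n\ge k^{3/2}$ of $k$. Goldilocks multiplies the liar's probability by exactly $\sqrt{k/8}$. Leximin raises it to at least $\min\{\frac12,\frac{k^2}{32n}\}$.
- **A coalition of $k$ liars.** Take $c=k$, $s=k/8$ and $n=k^3/16$, with all anchors in $R$. When truthful, the coalition expects $16/k$ of one seat. After lying, it expects exactly $2$ seats under Goldilocks, and at least $k/16$ under Leximin.

In both examples, every liar gains.

## 5 Goldilocks: Manipulation Robustness, Fairness, and Transparency

We use two published facts.

- **Rounding** [Flanigan et al. 2021b, Theorem 3.2]. For every realizable assignment $\pi$ and every $m$, there is an $m$-uniform lottery in which each agent $i$ is on between $m\pi_i-k$ and $m\pi_i+k$ tickets.
- **Covering** [Lovász 1975]. If a family of sets of size at most $k$ has a fractional cover of total weight $\tau$, then some $(1+\ln k)\tau$ or fewer of its sets form a cover.

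**Theorem 6.** *Let $\beta=\delta\sqrt{ck}$.*

*(a) **(Upper Bound)** Assume the hypotheses of Theorem 4 with $\rho=k$, and let $m\ge12\beta n/k$. Every manipulated instance has an $m$-uniform lottery in which all eligible agents have probabilities in $[\frac k{24\beta n},\frac{4\beta k}n]$.*

*(b) **(Lower Bound)** In the manipulated instance of Theorem 1, every $m$-uniform lottery that gives each honest agent a positive probability gives $i^*$ more than $\beta^2/(16m)$. Keeping this probability $O(\beta k/n)$ thus requires $m=\Omega(\beta n/k)$.*

*Proof.* Part (b) holds because each hostage receives at least $1/m$.

For (a), take $\mathcal D$ and $\mathcal D_0$ from the proof of Theorem 2. Let $B$ be the set of agents to whom $\mathcal D_0$ gives less than $k/(2\delta n)$. Under $\mathcal D$, each of them receives more than $k/(2\delta n)$ from panels that meet $C$. These panels account for at most $c\delta k^2/n$ expected seats, so $|B|\le2\beta^2\le2\beta n/k$.

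Round $\mathcal D_0$, in the instance $\tilde{\mathcal I}$, to $\lceil4\delta n\rceil\le5\delta n$ tickets. Every agent outside $B$ is on at least $k$ tickets, and nobody is on more than $11k\delta^2$. Weight $1/k$ on each ticket is then a fractional cover of $[n]\setminus B$. So a sublist of at most $5(1+\ln k)\delta n/k\le10\beta n/k$ tickets covers $[n]\setminus B$.

Append one panel for each eligible member of $B$. The resulting list has length at most $m^*=12\beta n/k$, and contains each eligible agent between $1$ and $13\beta^2$ times.

Take $\lfloor m/m^*\rfloor$ copies of this list, and fill any remaining tickets by rounding $\mathcal D_0$ again. Each eligible agent has probability at least $1/(2m^*)$ and, since $k\le\beta^2$, at most
$$\frac{13\beta^2}{m^*}+\frac{2\delta k}n+\frac k{m^*}\le\frac{4\beta k}n.\qquad∎$$

By the last step in the proof of Theorem 4, minimizing the Goldilocks objective over $m$-uniform lotteries achieves the bounds in (a) up to constants. It does so without knowing the coalition.

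## 6 Discussion

A pool that admits a perfectly equal lottery can still let one person set fairness against manipulation robustness, with the cost falling on honest volunteers. In the worst case, no change of objective avoids this, and Goldilocks divides the loss as well as possible up to constants. The choice of quotas matters more: the worst-case gap grows by a factor of order $k$ between two features and three.

Our bounds need $n$ to be large relative to $ck\delta^2$, so they describe scaling rather than useful numerical guarantees for today's smaller pools. We also do not show that hostages occur in real data. Measuring repairability on real instances is a natural next step. Two theoretical questions remain: the exact constant in $\Theta(d)^{d/2}$, and how much of Problem 3 survives when some panel meets every quota with a few seats to spare.

## References

- N. Alon and V. H. Vũ. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 133–160.
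- C. Baharav and B. Flanigan. 2024. Fair, manipulation-robust, and transparent sortition. arXiv:2406.15009.
- S. Baum and L. E. Trotter. 1978. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, Springer, 15–23.
- G. de Azevedo and P. Gölz. 2026. Maximally random sortition. arXiv:2604.02712.
- B. Flanigan, P. Gölz, A. Gupta, B. Hennig, and A. D. Procaccia. 2021a. Fair algorithms for selecting citizens' assemblies. *Nature* 596, 548–552.
- B. Flanigan, G. Kehne, and A. D. Procaccia. 2021b. Fair sortition made transparent. *NeurIPS* 34, 25720–25731.
- B. Flanigan, J. Liang, A. D. Procaccia, and S. Wang. 2024. Manipulation-robust selection of citizens' assemblies. *AAAI*.
- J. E. Graver. 1975. On the foundations of linear and integer linear programming I. *Math. Programming* 9, 207–226.
- J. Håstad. 1994. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7, 484–492.
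- B. Lindström. 1965. On a combinatorial problem in number theory. *Canad. Math. Bull.* 8, 477–490.
- L. Lovász. 1975. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 383–390.

## A Supplemental Materials for Section 3

### A.1 Proof of Theorem 3(a): Two Features

For the lever, take $\phi(x,y)=x-y$, $\eta=10$ and $\alpha=\kappa=01$. Let $P_0=\{00,11\}$ and $P_1=P_2=\{01,10\}$, and enlarge to size $k$.

For repairability, build a network with a node for each feature value and two further nodes $\sigma,\tau$. Its arcs are:

- one from $\sigma$ to each value of the first feature, bounded by that value's quotas;
- one for each agent, from their first value to their second, with bounds $[0,1]$;
- one from each value of the second feature to $\tau$, bounded by that value's quotas;
- one from $\tau$ to $\sigma$, with bounds $[k,k]$.

Valid panels correspond to feasible integer circulations. Let $x$ and $x_0$ correspond to $K$ and $K_0$.

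**Constructing $K'$.** Decompose $x-x_0$ into unit flows on simple cycles, each using an arc forwards only where $x>x_0$ and backwards only where $x<x_0$. Add to $x_0$ the cycles that avoid $C$. The result lies coordinatewise between $x_0$ and $x$, so it defines a valid panel $K'\subseteq(K\cup K_0)\setminus C$. Every member of $K\setminus K'$ lies outside $K_0$ and is a forward arc on one of the remaining cycles.

Each member of $K\cap C$ lies on exactly one cycle. Deleting their arcs from the remaining cycles therefore leaves at most $|K\cap C|$ simple paths. These are paths in the residual graph of $x_0$ in the network of $\tilde{\mathcal I}$, since only the arcs of $C$ have moved. We show that two panels cover the eligible members of $K\setminus K'$ on each such path $P$. Adding one panel per eligible member of $K\cap C$ then gives at most $3|K\cap C|$ panels.

**Covering a path.** Let $i\in K\setminus K'$ be an eligible agent on $P$. Take a valid panel of $\tilde{\mathcal I}$ containing $i$, and decompose its difference from $x_0$. This shows that the arc of $i$ lies on a residual cycle, and hence inside a strongly connected component of the residual graph.

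A path cannot leave such a component and return, so $P$ meets each component in a single subpath. Close each subpath with a simple return path inside its component. Let $y$ be the circulation obtained by summing these closed walks.

Each residual arc is used at most twice and has residual capacity at least one. Thus $x_0+y/2$ is feasible. Moreover $y_i\ge1$, because $i\notin K_0$ has no backward residual arc.

By integrality of circulations, there is an integer circulation $x_1$ between the coordinatewise floor and ceiling of $x_0+y/2$. The circulation $x_2=2x_0+y-x_1$ lies between the same bounds. Both are valid panels of $\tilde{\mathcal I}$, and each such agent $i$ belongs to at least one of them. ∎

### A.2 Proof of Theorem 3(b): Repairing Binary Features

We first recall a standard bound. Let $D=d+1$. A minimal nonempty zero-sum multiset of vectors in $\{0,1\}^D\cup\{0,-1\}^D$ has size at most
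$$\Gamma=2^{D+1}(D+1)D^{D/2}.$$

To see this, let $A$ have these vectors as columns, and let $\lambda$ be the multiplicity vector of the multiset. It lies in the pointed cone $\{\lambda\ge0:A\lambda=0\}$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with at most $D+1$ nonzero entries, each at most $D^{D/2}$. By Carathéodory's theorem, $\lambda$ is a nonnegative combination of at most $2^{D+1}$ generators. If some coefficient is at least one, minimality forces $\lambda$ to equal that generator. Otherwise all coefficients are below one. The bound follows in both cases.

Now give each $i\in K\setminus K_0$ a token $(1,w_i)$, and each $i\in K_0\setminus K$ a token $-(1,w_i)$. Their sum is $(0,\Delta)$ for some $\Delta\in\mathbb Z^d$. For each feature $f$, add $|\Delta_f|$ slack tokens equal to $-\mathrm{sign}(\Delta_f)$ times the unit vector of $f$. The tokens now sum to zero, so they can be partitioned into minimal zero-sum parts.

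Starting from $K_0$, perform the insertions and deletions represented by the parts that contain no member of $C$. The result $K'\subseteq(K\cup K_0)\setminus C$ has size $k$. Each of its feature counts lies between the corresponding counts of $K_0$ and $K$, so it is valid.

At most $|K\cap C|$ parts were omitted, so $|K\setminus K'|\le\Gamma|K\cap C|$. List one panel for each eligible member of $K\setminus K'$. Finally, $\Gamma\le(d/\varepsilon)^{d/2}$ for a small absolute constant $\varepsilon$. ∎

### A.3 Proof of Theorem 3(c): A Binary Lever

A *$(g,N)$-relation in dimension $D$* is a vector identity
$$v+gx_0+x_1+\dots+x_N=0$$
with all vectors in $\{0,1\}^D\cup\{0,-1\}^D$, together with a linear functional $\psi$ such that $\psi(x_0)=1$ and $\psi(x_j)=0$ for $j\ge1$. Taking $v=-x_0$ gives a trivial $(1,0)$-relation in dimension one. Appending zero coordinates raises the dimension of any relation.

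**Lemma 3.** *A $(g,N)$-relation in dimension $d-1$ yields a $(g,1)$-lever of size $k_0=4(1+g+N)$ on $d$ binary features.*

*Proof.* Write the feature values as $\pm1$. Lift $x\in\{0,1\}^{d-1}$ to $\hat x=(1,2x-\mathbf1)$, and lift nonzero $x\in\{0,-1\}^{d-1}$ to $\hat x=(-1,2x+\mathbf1)$. The linear map $L(t,w)=(w+t\mathbf1)/2$ sends $\hat x$ to $x$, and its kernel is spanned by $o=(1,-\mathbf1)$. Set
$$\phi=\psi\circ L,\qquad\alpha=\hat v,\qquad\eta=\hat x_0,\qquad\kappa=-\hat x_0.$$
These vectors have weights $-g$, $1$ and $-1$.

The $1+g+N$ lifted vectors sum to $\theta o$, for an integer $\theta$ with $|\theta|\le1+g+N$. Add $|\theta|$ copies of $o$ or $-o$ to obtain a zero-sum multiset $Z$. Its size is even and at most $k_0/2$.

Let $P_0$ consist of $k_0/2$ antipodal pairs: one pair $\{w,-w\}$ for each occurrence of a neutral vector $w$ in $Z$, and copies of $\{o,-o\}$ for the rest. Form $P_1$ by filling $Z$ up to size $k_0$ with some of the pairs of $P_0$. Form $P_2$ by replacing one pair of $P_0$ with $\{\eta,\kappa\}$. All three multisets have size $k_0$ and sum zero, so their feature counts agree. The conditions of Definition 1 hold by construction. ∎

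**Lemma 4.** *A $(g,N)$-relation in dimension $D$ yields a $(2g,N+3g)$-relation in dimension $D+3$.*

*Proof.* Negating all vectors and $\psi$ if necessary, assume $x_0\in\{0,1\}^D$. Introduce new unit vectors $e_1,e_2,e_3$, with $\psi$-values $-\frac12,-\frac12,\frac12$. Then
$$x_0=2e_3+(x_0+e_1+e_2)-(e_1+e_3)-(e_2+e_3).$$
The three parenthesized vectors are $0/1$ vectors in $\ker\psi$. Substitute this identity for each copy of $x_0$, and replace $\psi$ by $2\psi$. ∎

Doubling alone gives only $g=2^{\Omega(d)}$. The next lemma, our variant of the Håstad and Alon–Vũ construction, gains a factor of order $\sqrt D$ per coordinate on average.

**Lemma 5.** *Let $D\ge32$ and $D\le\gamma\le D^{D/2}2^{-6D}$. There is a $(g_0,N)$-relation in dimension $D$ with $\gamma/D^3\le g_0\le\gamma/D$ and $N\le\gamma$.*

*Proof.* Index the coordinates by $0,\dots,D-1$, and identify each index with the set of positions of its binary ones. Subsets of an index are again indices, and are numerically no larger. In particular, $2^{|S|}\le D$ for every index $S$.

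The vectors $\chi_S(X)=\mathbf1[S\subseteq X]$ form a basis of $\mathbb Z^D$, because their matrix is triangular with unit diagonal. For $T\subseteq S$, inclusion–exclusion gives
$$\omega_{S,T}(X):=\mathbf1[X\cap S=T]=\sum_{T\subseteq T'\subseteq S}(-1)^{|T'\setminus T|}\chi_{T'}(X).\tag{4}$$

**A second $0/1$ basis.** Let $S_1<\dots<S_J$ be the indices with at least five ones. Consecutive ones intersect. This is clear if they have the same leading position. Otherwise, let $t$ be the leading position of $S_{j+1}$. Then $S_j=2^t-1$, which contains all the other ones of $S_{j+1}$.

For $j<J$, choose $p_j\in S_j\cap S_{j+1}$. Let $\mathcal T_j$ be the family of the $2^{|S_j|-2}$ sets $T\subseteq S_j\setminus\{p_j\}$ with $|S_j\setminus T|$ odd. Define
$$b_{S_{j+1}}=\chi_{S_{j+1}}+\sum_{T\in\mathcal T_j}\omega_{S_j,T},\tag{5}$$
and put $b_S=\chi_S$ for every other index, including $S_1$.

The summands in (5) have disjoint supports. Indeed, the first requires $p_j\in X$, while the others require distinct values of $X\cap S_j$ that omit $p_j$. Each $b_S$ is therefore a $0/1$ vector. By (4), $b_S-\chi_S$ is an integer combination of earlier $\chi$'s, so the $b_S$ also form a basis of $\mathbb Z^D$.

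**The coefficients become large.** Let $y_j$ be the coefficient of $b_{S_1}$ in the expansion of $\chi_{S_j}$ in this basis. Then $y_1=1$, and the corresponding coefficient of $\chi_S$ is zero whenever $|S|\le4$.

Suppose inductively that $y_1,\dots,y_j$ are positive and grow by a factor of at least four at each step. Then $\sum_{i<j}y_i\le y_j/3$. For each $T\in\mathcal T_j$, the coefficient of $\chi_{S_j}$ in (4) is $-1$. Hence (5) gives
$$y_{j+1}\ge2^{|S_j|-2}\Big(y_j-\sum_{i<j}y_i\Big)\ge2^{|S_j|-3}y_j\ge4y_j.$$

For $0\le i\le\lfloor\log_2D\rfloor$, position $i$ is a one in at least $(D-2^i)/2$ indices. So $\sum_S|S|\ge\frac12D\log_2D-D$, and
$$\log_2y_J\ge\sum_{j<J}(|S_j|-3)\ge\sum_S|S|-4D-|S_J|\ge\tfrac12D\log_2D-6D.$$
Thus $y_J\ge\gamma$.

**The coefficients grow gradually.** Let $\mu_S$ be the largest absolute coefficient of $\chi_S$ in the basis $(b_{S'})$. Then $\mu_0=1$ and $\mu_{S_J}\ge\gamma$. By (4) and (5), every $S>0$ satisfies
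$$\mu_S\le1+\frac{D^2}4\max_{S'<S}\mu_{S'}\le D^2\max_{S'<S}\mu_{S'}.$$
The first index $S$ with $\mu_S\ge\gamma/D^3$ therefore has $\mu_S\le\gamma/D$.

Put $g_0=\mu_S$ and $v=-\chi_S$. Expand $\chi_S$ as a sum of signed basis vectors, with repetition, and let $x_0$ be one that occurs $g_0$ times. At most $Dg_0\le\gamma$ other terms remain. Take $\psi$ to be the coordinate functional of $x_0$, signed so that $\psi(x_0)=1$. ∎

*Proof of Theorem 3(c).* Duplicating a feature extends the $(1,1)$-lever of Appendix A.1 to any $d\ge2$. This proves the claim for $k<24$. If $\varepsilon$ is small enough, it also proves the claim for all $d$ below any fixed constant.

So let $k\ge24$ and let $d$ be large. Set
$$D=d-1-\lceil9\log_2d\rceil,\qquad\gamma=\min\{k/24,\ D^{D/2}2^{-6D}\}\ge1.$$
Start from the relation of Lemma 5 if $\gamma\ge D$, and from the trivial relation otherwise. Apply Lemma 4 until $g\in(\gamma/2,\gamma]$.

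This takes at most $3\log_2D$ doublings, so the dimension is at most $d-1$. The doublings add fewer than $3g$ terms in total, so $N\le4\gamma$. Lemma 3 now gives a lever of size at most $24\gamma\le k$, which we enlarge to size $k$.

Finally, $D^{D/2}2^{-6D}=d^{d/2}2^{-O(d)}$. For a small absolute constant $\varepsilon$, we therefore have $g>\gamma/2\ge\frac1{48}\min\{k,(\varepsilon d)^{d/2}\}$. ∎
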